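# Attention-Weighted Factor Models without Sample Splitting: Sharp Rates and the Threshold for Valid Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal component analysis (PCA) of an attention-weighted panel when the attention operators are computed from, and possibly trained on, that same panel. The theory of Brini and Seregina (2026) excludes both possibilities. We prove a consistency rate that holds for all operators simultaneously. For averaging operators, such as softmax matrices, the rate is exact, including its logarithmic factors. Applying PCA before attention attains a faster, minimax rate. We then establish asymptotic normality at all but a vanishing fraction of the panel entries, for operators selected in any way from a regular class of metric entropy $o(N+T)$. For softmax self-attention we obtain a necessary and sufficient condition on the size of the query and key weights. When it holds, inference is valid under every training rule. When it fails, even frozen weights can produce a first-order bias, which we compute.

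*Keywords:* Approximate factor models, Endogenous weights, Minimax rates, Self-attention

## 1 Introduction

Approximate factor models summarize a large panel by a few latent series, and the panel is often reweighted before these are extracted. Brini and Seregina (2026), henceforth BS, propose to learn the weights by attention. They apply PCA to $BZA$, where the $T\times N$ matrix $Z$ stacks a target and an auxiliary panel, $B$ is a temporal attention operator, and $A$ is a cross-sectional one. Their Theorem 1 gives consistency at rate $1/N+1/T$ for bounded operators. Their Theorems 2 and 3 give normal limits for the target block.

These results require $A$ and $B$ to be independent of the panel. BS explicitly leave out two cases: parameters trained on the estimation sample, and frozen parameters whose attention weights still respond to current noise. The second is hard to avoid, because a self-attention matrix is a function of the data that it multiplies.

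In this paper, we treat both cases. First, we prove consistency with no restriction on how the operators are chosen. For averaging operators with $\|A\|^2\le a$ and $\|B\|^2\le b$, where $a,b\ge4$, the worst-case mean squared error of the BS estimator has exact order
$$\frac{a\log b}{N}+\frac{b\log a}{T}.$$
The minimax order for the same estimand is $(\log b)/N+(\log a)/T$.

Second, we show that the usual standard errors remain valid, at all but a vanishing fraction of entries, when the operators range over a regular class of entropy $o(N+T)$. This order cannot be increased. The operators need not converge, and for the common component $N/T$ is unrestricted.

Third, we apply this result to softmax self-attention. Let $\rho_\tau$ and $\rho_z$ bound the norms of the temporal and cross-sectional query and key weights. For bounded head dimension, and under regularity conditions, inference is valid for every choice of weights if and only if
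$$\min(\rho_\tau,T/N)+\min(\rho_z,N/T)\to0. \tag{1.1}$$
The threshold is the same for frozen and for trained weights.

Our results connect three literatures. The first is weighted PCA, which builds on Bai (2003) and includes Target PCA (Duan, Pelger and Xiong 2024). Bai and Liao (2013) allow an estimated weight matrix, but require it to converge to a fixed one and to have a negligible effect on the scores. Fan and Liao (2022) use weights independent of the errors. Lyu and Yuan (2025) develop inference for a given temporal weight, which they select by cross-validation over a finite grid. Zhang, Barigozzi and Cho (2026) give simultaneous inference for unweighted PCA. We know of no earlier theory for two-sided weights that depend on the errors and need not converge.

The second literature concerns data-dependent projections of noise. Our uniform noise bound is a Chevet-type submatrix estimate (see Adamczak et al. 2012), combined with a decomposition from compressed sensing (Plan and Vershynin 2013). The question of when all projections of a noise matrix look Gaussian comes from projection pursuit (Bickel, Kur and Nadler 2018; Montanari and Zhou 2022).

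The third literature is the theory of attention (Vaswani et al. 2017). Softmax attention acts linearly on Gaussian tokens in long sequences (Castin et al. 2025; Boursier and Boyer 2025), and Maulen-Soto and Boyer (2026) use this fact to relate attention to PCA. The same fact underlies the bias that we find.

Section 2 sets up the model and the estimators, Section 3 states the results, and Section 4 concludes. Assumptions and proofs are in the Supplemental Appendix.

**Notation.** We write $\|M\|$, $\|M\|_F$, $\|M\|_*$, $\|M\|_{\max}$ and $\|M\|_{p\to q}$ for the spectral, Frobenius, nuclear, entrywise maximum and $\ell_p\to\ell_q$ norms. Further, $s_k(M)$ is the $k$th singular value, $[M]_k$ the rank-$k$ truncated singular value decomposition, $M^+$ the pseudoinverse, and $P_M$ the projector onto the column space. The average over rows of the fourth power of the row norm is $m_4(M)$. The symbol $\lesssim$ hides constants independent of $N$ and $T$. We put
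$$\operatorname{Log}x=1+\log x,\qquad n=N+T,\qquad r=(1/N+1/T)^{1/2},$$
so that $r\sqrt{NT}=\sqrt n$. Limits are taken as $\min(N,T)\to\infty$.

## 2 Methodology

### 2.1 Model setup

The stacked panel is $Z=[X\ Y]=F\Lambda^\top+e$, with a fixed and known number $k$ of factors. We treat $F$ and $\Lambda$ as nonrandom. Random factors independent of $e$ are covered by conditioning. The attended panel is
$$\widetilde Z=BZA=C+E,\qquad C=BF\Lambda^\top A,\qquad E=BeA .$$
Let $\widehat\Lambda$ be $\sqrt N$ times the leading $k$ right singular vectors of $\widetilde Z$, and let $\widehat F=\widetilde Z\widehat\Lambda/N$. Then $\widehat C=\widehat F\widehat\Lambda^\top=[\widetilde Z]_k$.

Partition $F=[F_s\ F_R]$ and $\Lambda=[\Lambda_s\ \Lambda_R]$, where $F_s$ holds the $k_y$ factors that are strong in $Y$. Let the $N\times N_y$ matrix $J$ select the target columns. The target factors, loadings and common component are
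$$F_y=BF_s,\qquad \Lambda_y=J^\top A^\top\Lambda_s,\qquad C_y=F_y\Lambda_y^\top .$$
We use the two-step estimator of BS, up to an immaterial scalar normalization. With $\widehat\Gamma$ the leading $k_y$ right singular vectors of $\widetilde ZJ$, it is
$$\widehat F_y=N_y^{-1/2}\widehat CJ\widehat\Gamma,\qquad \widehat\Lambda_y^\top=\widehat F_y^+\widetilde ZJ,\qquad \widehat C_y=\widehat F_y\widehat\Lambda_y^\top .$$
The associated rotation is $H_y=N_y^{-1/2}\Lambda_y^\top\widehat\Gamma$.

### 2.2 Attention mechanism and endogenous operators

The pair $(A,B)$ may have any joint distribution with $e$. The estimands $C$ and $C_y$ are evaluated at the realized operators and are therefore random.

Two classes of operators receive special treatment. The first is the class $\mathcal A(a,b)$ of *averaging operators*. Here the rows of $B$ and the columns of $A$ are probability vectors, $\|A\|^2\le a$, and $\|B\|^2\le b$. Large $a$ or $b$ allows attention to concentrate on a few hubs. Every pair of averaging operators belongs to $\mathcal A(N,T)$.

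The second is *softmax self-attention* with a residual connection:
$$B=(1-\omega_\tau)I_T+\omega_\tau S_\tau,\qquad S_\tau=\operatorname{softmax}(Q_\tau K_\tau^\top+\Omega_\tau),\qquad Q_\tau=ZW_\tau^q,\quad K_\tau=ZW_\tau^k. \tag{2.1}$$
The weights $W_\tau^q,W_\tau^k\in\mathbb R^{N\times d}$ absorb the usual temperature. The nonrandom offset $\Omega_\tau$ encodes positions and masks, so its entries may equal $-\infty$. The operator $A^\top$ is built in the same way from $Z^\top$, with subscript $z$. The four weight matrices and $\omega_\tau,\omega_z\in[0,1]$ may be arbitrary functions of the data.

## 3 Inferential theory

### 3.1 Assumptions

Supplemental Appendix A states the assumptions formally. Assumption C.1 makes the errors a linear process with serial and cross-sectional dependence and slightly more than four moments. Assumptions C.2 and C.3 require strong factors before and after attention.

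The remaining assumptions are used only for inference. D.1 bounds the operator norms and some empirical fourth moments. D.2 separates the target factors from the others. D.3 excludes degenerate standard errors. D.4 is the entropy condition that replaces independence. For self-attention, D.1 and D.4 will be derived from the weight norms and from D.5, which bounds observable quantities.

### 3.2 Consistency

For a nonzero $m\times m$ matrix $D$, define
$$s(D)=\frac{\|D\|_{\infty\to2}^2}{\|D\|^2}\in[1,m],\qquad h(D)=s(D)\operatorname{Log}\frac{m}{s(D)}\le m .$$
One may read $s(B)$ as the effective number of periods that receive attention.

**Theorem 1 (Consistency under arbitrary attention).** *Let $A$ and $B$ be any nonzero random matrices, and let*
$$\alpha^*=\frac{\|A\|^2\|B\|^2\{h(A^\top)+h(B)\}}{NT}.$$

*(a) Under C.1 with sub-Gaussian innovations, $\|\widehat C-C\|_F^2/(NT)=O_P(\alpha^*)$. If also C.3 holds and $\alpha^*=o_P(1)$, then for a matrix $H$ that is invertible with probability tending to one,*
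$$\frac1N\|\widehat\Lambda-A^\top\Lambda H^\top\|_F^2+\frac1T\|\widehat F-BFH^{-1}\|_F^2=O_P(\alpha^*).$$
*Without sub-Gaussianity, both statements hold with $\|A\|^2\|B\|^2r^2$ in place of $\alpha^*$.*

*(b) On $\mathcal A(a,b)$,*
$$\alpha^*\le\frac{a\operatorname{Log}b}{N}+\frac{b\operatorname{Log}a}{T}. \tag{3.1}$$

*(c) Let $4\le a\le N$ and $4\le b\le T$. Let $F=\mathbf 1_T$, $\Lambda=\mathbf 1_N$, and let the errors be i.i.d. standard normal. There is a pair $(A,B)\in\mathcal A(a,b)$, computed from $Z$, such that $\|\widehat C-C\|_F^2/(NT)$ is at least an absolute positive constant times the right side of (3.1), with probability tending to one.*

For bounded operators, part (a) gives the rate $1/N+1/T$ of BS with neither independence nor their trace condition. Parts (b) and (c) show that the estimator is consistent over all of $\mathcal A(a,b)$ exactly when the right side of (3.1) vanishes.

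**Remark 1 (The cost of endogeneity).** If $\mathcal E$ has independent, centered, uniformly sub-Gaussian entries and $A,B$ are fixed, Chevet's inequality gives $\mathbb E\|B\mathcal EA\|\lesssim\|B\|\|A\|_F+\|B\|_F\|A\|$ (Vershynin 2018, Theorem 8.7.1). Applied to each lag in C.1, it yields the rate $a/N+b/T$ for averaging operators independent of $e$. The logarithms in (3.1) are therefore due to dependence alone.

The polynomial dependence on $a$ and $b$ disappears if the two operations are performed in the opposite order.

**Theorem 2 (Minimax rate for the attended common component).** *Let $4\le a\le N$, $4\le b\le T$, $\log T=o(N)$ and $\log N=o(T)$. Put*
$$\alpha^\circ=\frac{\operatorname{Log}b}{N}+\frac{\operatorname{Log}a}{T}.$$

*(a) Assume C.1 with sub-Gaussian innovations, C.2 and C.3. For any random $(A,B)\in\mathcal A(a,b)$,*
$$\|B[Z]_kA-C\|_F^2/(NT)=O_P(\alpha^\circ).$$

*(b) There is an absolute $c>0$ with the following property. For every sequence of estimators $\bar C(Z,A,B)$, there are one-factor models with $F_t,\Lambda_i\in[1/2,2]$ and i.i.d. standard normal errors, and random pairs $(A,B)\in\mathcal A(a,b)$, such that*
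$$\liminf\mathbb P\big(\|\bar C-C\|_F^2/(NT)\ge c\,\alpha^\circ\big)\ge1/2 .$$

Taking $a=N$ and $b=T$ shows that $B[Z]_kA$ is consistent however concentrated the attention is. In part (b) the estimator observes the operators but not the randomized rule that generated them. That rule may depend on the model.

### 3.3 Asymptotic normality

We treat the common component, the loadings and the factors together. Fix a nonzero $c\in\mathbb R^{k_y}$. Each row of the table defines a $T\times N_y$ error array $\Delta$ and two matrices $R_1,R_2$.

| Estimand | $\Delta$ | $R_1$ | $R_2$ |
|---|---|---|---|
| Common component | $\widehat C_y-C_y$ | $P_{F_y}$ | $P_{A^\top\Lambda}JP_{\Lambda_y}$ |
| Loadings | $\mathbf 1c^\top(\widehat\Lambda_yH_y^\top-\Lambda_y)^\top$ | $\mathbf 1c^\top F_y^+$ | $0$ |
| Factors | $(\widehat F_yH_y^{-1}-F_y)c\mathbf 1^\top$ | $0$ | $P_{A^\top\Lambda}J(\Lambda_y^+)^\top c\mathbf 1^\top$ |

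For fixed operators, define
$$\sigma_{ti}^2=\operatorname{Var}\{(R_1BeAJ)_{ti}\}+\operatorname{Var}\{(BeAR_2)_{ti}\}. \tag{3.2}$$
The two terms are finite-sample forms of the loading and factor variances of BS. We evaluate (3.2) at the realized operators, ignoring their dependence on $e$, and set $\zeta_{ti}=\Delta_{ti}/\sigma_{ti}$. Below, $\operatorname{avg}$ is the average over the $TN_y$ cells, and $\Phi$ is the standard normal distribution function.

**Theorem 3 (Asymptotic distribution without sample splitting).** *Under C.1–C.3 and D.1–D.4,*
$$\operatorname{avg}\ \sup_z\big|\mathbb P(\zeta_{ti}\le z)-\Phi(z)\big|\to0, \tag{3.3}$$
*and, for every $z$,*
$$\operatorname{avg}\ 1\{\zeta_{ti}\le z\}\xrightarrow{p}\Phi(z). \tag{3.4}$$
*Both limits persist if $\sigma_{ti}$ is replaced by any $\widehat\sigma_{ti}$ with $\operatorname{avg}(\widehat\sigma_{ti}-\sigma_{ti})^2=o_P(r^2)$.*

By (3.3), the normal limit holds uniformly outside a nonrandom set of $o(TN_y)$ cells. By (3.4), the realized fraction of intervals that cover converges to the nominal level.

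**Remark 2 (Feasible intervals).** For the common component, substitute $\widehat R_1=P_{\widehat F_y}$ and $\widehat R_2=P_{\widehat\Lambda}JP_{\widehat\Gamma}$ in (3.2). Use any positive semidefinite estimator of $\Sigma=\operatorname{Cov}(\operatorname{vec}e)$ that is consistent in spectral norm. The result satisfies the last condition of Theorem 3. When $\Sigma=\sigma^2I$, one may use $\widehat\sigma^2=\|Z-[Z]_k\|_F^2/(NT)$.

**Comparison with the fixed-operator theory.** Besides independence, Theorem 3 drops the loading-block orthogonality and the assumed score central limit theorems of BS (their B.4 and B.5). For the common component it also drops their conditions $\sqrt T/N\to0$ and $\sqrt N/T\to0$.

It does not contain their theorems in every respect. Our linear-process assumption does not include all of their mixing processes. Assumption D.3 requires $T=O(N)$ for loadings and $N=O(T)$ for factors. Finally, we allow exceptional cells, which Remark 4 shows to be unavoidable.

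We now turn to self-attention. The weights in (2.1) have at least of order $n$ entries, and the operators also depend on $e$ directly. Counting parameters therefore does not verify D.4.

**Theorem 4 (The threshold for softmax self-attention).** *Let the operators be given by (2.1), and assume C.1–C.3, D.2, D.3 and D.5. Suppose that, with probability tending to one, the temporal weights have Frobenius norm at most $\rho_\tau$ and the cross-sectional weights at most $\rho_z$, for nonrandom sequences $\rho_\tau,\rho_z$.*

*(a) The conclusions of Theorem 3 hold, for every rule that selects the weights, if*
$$\min\Big(\frac{\rho_\tau^2n}{T},\frac{dT}{N}\Big)+\min\Big(\frac{\rho_z^2n}{N},\frac{dN}{T}\Big)\to0. \tag{3.5}$$

*(b) For bounded $d$, (3.5) is equivalent to (1.1). If (1.1) fails, then along a subsequence there are a model and nonrandom weights that satisfy all other hypotheses and for which (3.3) fails for the common component.*

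Part (b) rests on an exact bias calculation.

**Proposition 1 (Bias under frozen self-attention).** *Let $k=k_y=1$, let the errors be i.i.d. standard normal, and let $F_t,\Lambda_i\in\{-1,1\}$ with $T^{-1}\sum_tF_t\to0$. Let $w\perp\Lambda$ be a unit vector whose entries have equal modulus, apart from one zero when $N$ is odd. Fix $\rho>0$ and take*
$$A=I,\quad \omega_\tau=\tfrac12,\quad \Omega_\tau=0,\quad W_\tau^q=\Lambda/N,\quad W_\tau^k=\rho w .$$
*Then C.1–C.3, D.1–D.3 and D.5 hold. For the common component, (3.3) holds with $\zeta_{ti}$ replaced by $\zeta_{ti}-\mu\operatorname{sgn}(F_tw_i)$, where*
$$\mu=\frac{\rho}{\sqrt{1+\{1+\sinh(\rho^2)\}N/T}} .$$

The softmax tilts the noise in the direction $w$ by an amount proportional to the query. The attended noise therefore contains the rank-one term $\rho Fw^\top/2$, which PCA reads as signal. The key weights here have entries of order $N^{-1/2}$, the usual initialization scale. For $\rho=2$ and $N/T\to0$, a nominal 95% interval has coverage of about 48%.

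**Remark 3 (A remedy).** Take any trained weights. Replace the temporal queries and keys by their projections on the leading $k$ left singular vectors of $Z$, and treat the cross-sectional ones symmetrically. This projects $W_\tau^q$ on the leading right singular vectors. Its norm becomes at most $\|Q_\tau\|_F/s_k(Z)=O_P(N^{-1/2})$, and the other weights behave analogously. Since $n/(NT)\to0$, condition (3.5) then holds for every $d$ and every ratio $N/T$. Theorem 4(a) applies to the modified operators whenever they meet its other hypotheses.

**Remark 4 (Sharpness of Theorem 3).** For every ratio $N/T$, Theorem 3 becomes false if $o(n)$ is replaced by $O(n)$ in D.4. The exceptional cells cannot be removed either. There are frozen weights covered by Theorem 4(a) for which the average coverage of one target series tends to zero. Both claims are proved in Appendix B.6.

## 4 Conclusions and discussion

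Attention-weighted PCA does not need sample splitting. For averaging operators, dependence on the data costs logarithmic factors in the convergence rate. For self-attention, the worst-case validity of the usual intervals is determined by the size of the query and key weights. Freezing large weights does not restore validity, whereas projecting them on the leading principal components does.

Our distribution theory retains bounded operator norms and, like that of BS, linear activations. Normal limits for strongly concentrated attention and for nonlinear encoders remain open.

# Supplemental Appendix

## A Assumptions

The first group contains the baseline conditions.

**C.1 (Errors).** The rows of $e$ satisfy $e_t=\sum_{l\ge0}\Psi_l\varepsilon_{t-l}$, where $\sum_l(\|\Psi_l\|+\|\Psi_l\|_{1\to1})=O(1)$. The entries $\varepsilon_{sj}$ of the $N$-vectors $\varepsilon_s$ are independent, with mean zero and variance one. For some fixed $\varsigma>0$, their moments of order $4+\varsigma$ are uniformly bounded. "Sub-Gaussian innovations" means that their sub-Gaussian norms are uniformly bounded.

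**C.2 (Raw signal).** $m_4(F)+m_4(\Lambda)=O(1)$, $s_k(F)\gtrsim\sqrt T$ and $s_k(\Lambda)\gtrsim\sqrt N$.

**C.3 (Attended signal).** The $k$ singular values of $BF/\sqrt T$ and of $A^\top\Lambda/\sqrt N$, and their reciprocals, are $O_P(1)$.

The second group is used for inference.

**D.1 (Attention regularity).** The quantities $\|A\|$, $\|B\|$, $m_4(BF)$, $m_4(B^\top BF)$, $m_4(A^\top\Lambda)$ and $m_4(AA^\top\Lambda)$ are $O_P(1)$.

**D.2 (Target block).** $N_y\gtrsim N$, $\sqrt N/s_{k_y}(\Lambda_y)=O_P(1)$, and $\|J^\top A^\top\Lambda_R\|=o_P(\sqrt{1+N/T})$.

**D.3 (Nondegeneracy).** For the estimand considered, $\lim_{\delta\downarrow0}\limsup\operatorname{avg}\mathbb P(\sigma_{ti}\le\delta r)=0$.

To interpret D.3, suppose that $\lambda_{\min}(\Sigma)\gtrsim1$. Suppose also that the rows of $B$ and the columns of $A$ have norms bounded below, as they do with a residual connection of fixed strength. For the common component, $R_1BF_s=F_y$ and $\Lambda_s^\top AR_2=\Lambda_y^\top$. Hence $\sigma_{ti}^2\gtrsim\|F_{y,t}\|^2/T+\|\Lambda_{y,i}\|^2/N$, and D.3 holds unless the attended factors or loadings accumulate at zero. The same argument gives $\sigma_{ti}^2\gtrsim1/T$ for loadings and $\sigma_{ti}^2\gtrsim1/N$ for factors.

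**D.4 (Entropy).** For an $m\times m$ matrix, put
$$|D|_\diamond=m^{-1/2}(\|D\|_{\infty\to2}+\|D^\top\|_{\infty\to2})\le2\|D\|.$$
Measure the distance between two pairs by $|A-A'|_\diamond+|B-B'|_\diamond$. For every $\epsilon>0$ there are nonrandom classes $\Theta=\Theta_{N,T}$ such that $\liminf\mathbb P\{(A,B)\in\Theta\}\ge1-\epsilon$ and, for each fixed $\eta>0$, $\Theta$ splits into $\exp\{o(n)\}$ sets of diameter at most $\eta$.

**D.5 (Self-attention regularity).** $\|Q_\tau\|_F+\|K_\tau\|_F=O_P(\sqrt T)$, $\|Q_z\|_F+\|K_z\|_F=O_P(\sqrt N)$, and $\|S_\tau^\top\|_{4\to4}+\|S_z^\top\|_{4\to4}=O_P(1)$.

The last bound holds, for example, when the column sums of the softmax matrices are bounded. The attention scores need not be bounded.

## B Proofs

### B.1 Preliminary lemmas

For nonrandom $M$, the linear form $\langle M,e\rangle$ gives $\varepsilon_s$ the coefficient vector $\sum_l\Psi_l^\top M_{s+l}$. Here $M_t$ is row $t$ of $M$, and is zero outside $1\le t\le T$. By C.1, the whole coefficient array has $\ell_2$ norm $\lesssim\|M\|_F$ and maximum $\lesssim\|M\|_{\max}$. Consequently
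$$\mathbb E\langle M,e\rangle^4\lesssim\|M\|_F^4,\qquad \mathbb E\|M_1eM_2\|_F^2\lesssim\|M_1\|_F^2\|M_2\|_F^2. \tag{B.1}$$
With sub-Gaussian innovations, $\langle M,e\rangle$ has sub-Gaussian norm $\lesssim\|M\|_F$.

For independent centered $\xi_j$ with total variance one, the Wasserstein distance $W_1$ between $\sum\xi_j$ and $\mathcal N(0,1)$ is $\lesssim\sum\mathbb E|\xi_j|^3$ (Esseen 1958). Rescaling gives
$$W_1\big(\langle M,e\rangle,\ \mathcal N(0,\operatorname{Var}\langle M,e\rangle)\big)\lesssim\|M\|_{\max}. \tag{B.2}$$
Here and below, inequalities for finitely many innovations extend to C.1 by truncating the lags and passing to the limit.

**Lemma B.1.** *Under C.1, $\mathbb E\|e\|\lesssim\sqrt n$. Let $\mathcal F$ be a nonrandom family of $\exp\{o(n)\}$ convex functions on $\mathbb R^{T\times N}$, each 1-Lipschitz for the spectral norm. Then*
$$\mathbb E\max_{f\in\mathcal F}|f(e)-\mathbb Ef(e)|=o(\sqrt n).$$

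*Proof.* Write $e=\sum_l\mathcal E_l\Psi_l^\top$, where $\mathcal E_l$ has rows $\varepsilon_{t-l}^\top$. By Latała (2005), a $T\times N$ matrix with independent centered entries and fourth moments at most $v^4$ has expected spectral norm $\lesssim v\sqrt n$. This proves the first claim.

Let $\varepsilon'$ be $\varepsilon1\{|\varepsilon|\le\nu\}$ minus its mean, and let $e'$ be the corresponding error matrix. Since $\mathbb E(\varepsilon-\varepsilon')^4\lesssim\nu^{-\varsigma}$, the same bound gives $\mathbb E\|e-e'\|\lesssim\nu^{-\varsigma/4}\sqrt n$.

Each $f(e')$ is a convex function of independent variables bounded by $2\nu$, with bounded Euclidean Lipschitz constant. By Talagrand (1996), such a function deviates from its mean by a variable of sub-Gaussian norm $\lesssim\nu$. The expected maximum is therefore
$$\lesssim\nu\sqrt{\operatorname{Log}|\mathcal F|}+\nu^{-\varsigma/4}\sqrt n .$$
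Divide by $\sqrt n$, let $n\to\infty$, and then let $\nu\to\infty$. ∎

**Lemma B.2.** *Let $\mathcal E$ be an $m_1\times m_2$ random matrix such that $u^\top\mathcal Ev$ has uniformly bounded sub-Gaussian norm for all unit vectors $u,v$. With probability at least $1-1/(m_1m_2)$, simultaneously for all nonzero square $A$ and $B$,*
$$\|B\mathcal EA\|^2\lesssim\|A\|^2\|B\|^2\{h(A^\top)+h(B)\}.$$

*Proof.* For integers $1\le p\le m_1$ and $1\le q\le m_2$, put
$$H_{pq}=p\operatorname{Log}(m_1/p)+q\operatorname{Log}(m_2/q)\ge\log(m_1m_2).$$
The norm of a $p\times q$ submatrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two spheres. Over all such submatrices, the nets contain at most $\binom{m_1}{p}\binom{m_2}{q}9^{p+q}\le\exp(4H_{pq})$ pairs. Hence all these submatrices have norm $\lesssim\sqrt{H_{pq}}$, except with probability $\exp(-2H_{pq})\le(m_1m_2)^{-2}$. A union bound makes this simultaneous in $(p,q)$.

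Now take $p=\lceil s(B)\rceil$ and a unit vector $u$. The vector $x=B^\top u/\|B\|$ satisfies $\|x\|_2\le1$ and $\|x\|_1\le\sqrt p$. Sort its coordinates by decreasing modulus and cut them into blocks $x_{(1)},x_{(2)},\dots$ of size $p$. Since $\|x_{(j+1)}\|_2\le\|x_{(j)}\|_1/\sqrt p$, we have $\sum_j\|x_{(j)}\|_2\le2$. Decompose $Av/\|A\|$ likewise with $q=\lceil s(A^\top)\rceil$. Then $u^\top B\mathcal EAv\lesssim\|A\|\|B\|\sqrt{H_{pq}}$, and $H_{pq}\le2\{h(A^\top)+h(B)\}$. ∎

The next lemma is the standard first-order expansion of a truncated singular value decomposition.

**Lemma B.3.** *Let $M$ have rank at most $k$, and let $\widehat M=[M+E]_k$. Then $\|\widehat M-M\|\le2\|E\|$. Suppose further that $\|E\|<s=s_k(M)$. Let $P,\Pi$ and $\widehat P,\widehat\Pi$ be the projectors on the column and row spaces of $M$ and of $\widehat M$. Then*
$$\max(\|\widehat P-P\|,\|\widehat\Pi-\Pi\|)\le\frac{2\|E\|}{s},\qquad \|\widehat M-M-(PE+E\Pi-PE\Pi)\|\le\frac{8\|E\|^2}{s}.$$

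*Proof.* The first claim follows from $\|M+E-\widehat M\|\le\|E\|$. It implies that $\widehat P^\perp M$ and $M\widehat\Pi^\perp$ have norm at most $2\|E\|$. The ranks agree, so $\|\widehat P-P\|=\|\widehat P^\perp MM^+\|\le2\|E\|/s$, and similarly for $\Pi$.

Since $M+E-\widehat M=\widehat P^\perp(M+E)\widehat\Pi^\perp$,
$$\widehat M-M=E-\widehat P^\perp E\widehat\Pi^\perp-(\widehat P^\perp M)M^+(M\widehat\Pi^\perp).$$
The last term has norm at most $4\|E\|^2/s$. Removing the hats from the middle term changes it by at most the same amount. ∎

**Lemma B.4.** *Let $4\le b\le T$ and $g\sim\mathcal N(0,I_T)$. Let $u_g$ be the uniform probability vector on the $\lceil T/b\rceil$ largest coordinates of $g$, and put $B_g=(I+\mathbf 1u_g^\top)/2$. Then $\|B_g\|^2\le b$. With probability tending to one, $\mathbf 1^\top B_gg/T\gtrsim\sqrt{\operatorname{Log}b}$, with an absolute constant.*

*Proof.* First, $\|B_g\|\le(1+\sqrt b)/2\le\sqrt b$. Define $z_b$ by $1-\Phi(z_b)=b^{-3/4}$. It is positive and continuous on $[4,\infty)$, and $z_b^2\sim\frac32\log b$ as $b\to\infty$. Hence $z_b\gtrsim\sqrt{\operatorname{Log}b}$.

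The number of coordinates above $z_b$ is binomial with mean $Tb^{-3/4}\ge T^{1/4}$. Also $\lceil T/b\rceil\le(2^{-1/2}+T^{-1/4})Tb^{-3/4}$. By Chebyshev's inequality, $u_g^\top g\ge z_b$ with probability tending to one. Finally, $\mathbf 1^\top g/T=o_P(1)$. ∎

### B.2 Proof of Theorem 1

*Part (a).* Lemma B.2 gives $\|E\|^2=O_P(NT\alpha^*)$. Without sub-Gaussianity, Lemma B.1 gives $\|E\|^2=O_P(\|A\|^2\|B\|^2n)$, and the rest of the argument is unchanged. By Lemma B.3, $\|\widehat C-C\|_F^2\le8k\|E\|^2$.

Put $R=\Lambda^\top A\widehat\Lambda/N$. Then
$$\widehat F=BFR+E\widehat\Lambda/N,\qquad \widehat\Lambda R^\top=P_{\widehat\Lambda}A^\top\Lambda=A^\top\Lambda+O_P(\sqrt{N\alpha^*}),$$
where the last step uses C.3 and Lemma B.3. The second identity shows that $\|R^{-1}\|=O_P(1)$. Both bounds follow with $H=R^{-1}$.

*Part (b).* A row-stochastic $B$ has $\|B\|_{\infty\to2}=\sqrt T$. Hence $\|B\|^2h(B)=T\operatorname{Log}\|B\|^2$. Likewise, $\|A\|^2h(A^\top)=N\operatorname{Log}\|A\|^2$.

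*Part (c).* By transposition, we may assume that the first term of (3.1) is the larger. Let $u$ be the uniform probability vector on the first $\lceil N/a\rceil$ units. Put $A=(I+u\mathbf 1^\top)/2$ and $y=A\mathbf 1/N$. Then $\|A\|^2\le a$ and $\|y\|^2\ge a/(8N)$.

The vector $g=ey/\|y\|$ is standard normal and has the same ordering as $Zy$. Take $B=B_g$. Since $C=\mathbf 1\mathbf 1^\top$ and $\|\widehat C\|=\|\widetilde Z\|\ge\mathbf 1^\top\widetilde Z\mathbf 1/\sqrt{NT}$,
$$\frac{\|\widehat C-C\|_F}{\sqrt{NT}}\ge\frac{\mathbf 1^\top E\mathbf 1}{NT}=\|y\|\,\frac{\mathbf 1^\top B_gg}{T}.$$
Lemma B.4 completes the proof. ∎

### B.3 Proof of Theorem 2

*Part (a).* Let $M=F\Lambda^\top$ and $\widehat M=[Z]_k$, with projectors as in Lemma B.3. By C.2 and Weyl's inequality, $\|\widehat M^+\|=O_P((NT)^{-1/2})$. Since $\widehat M=Z\widehat M^+Z$,
$$\widehat M-M=D_0+e\widehat M^+M+M\widehat M^+e+e\widehat M^+e,\qquad D_0=M\widehat M^+M-M .$$
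Every term other than $D_0$ is $O_P(\sqrt n)$, so $D_0$ is too. Moreover $D_0=PD_0\Pi$, and $\|BP\|+\|\Pi A\|=O_P(1)$ by C.2 and C.3. Using $\widehat M^+=\widehat\Pi\widehat M^+\widehat P$, we obtain
$$\|B(\widehat M-M)A\|=O_P\Big(\sqrt n+\|Be\widehat\Pi\|+\|\widehat PeA\|+\frac{\|Be\widehat\Pi\|\|\widehat PeA\|}{\sqrt{NT}}\Big).$$

Apply Lemma B.2 to $e$, and also to the $T\times k$ product of $e$ with an orthonormal basis of the range of $\Pi$. In both cases take the right operator to be the identity. This gives
$$\|Be\|^2=O_P(T\operatorname{Log}b+bN)=O_P(NT),\qquad \|Be\Pi\|^2=O_P(T\operatorname{Log}b).$$
Since $\|\widehat\Pi-\Pi\|=O_P(r)$, it follows that $\|Be\widehat\Pi\|^2=O_P(T\operatorname{Log}b+n)$. Symmetrically, $\|\widehat PeA\|^2=O_P(N\operatorname{Log}a+n)$. Both are $O_P(NT\alpha^\circ)$, and $\alpha^\circ\to0$. The claim follows because $B(\widehat M-M)A$ has rank at most $2k$.

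*Part (b).* By transposition, it suffices to obtain the term $(\operatorname{Log}b)/N$. Take $\Lambda=\mathbf 1$ and $A=I$, and draw the $F_t$ independently from $\mathcal N(1,1/N)$. Given $Z$, they are independent and normal with variance $1/(2N)$.

Draw a second, conditionally independent vector from this posterior. Label the two vectors $F^+$ and $F^-$ by a fair coin. Then $g=\sqrt N(F^+-F^-)$ is standard normal. Given $(Z,F^+,F^-)$, the true $F$ equals either vector with probability $1/2$.

Take $B=B_g$. The two candidate estimands $BF^\pm\mathbf 1^\top$ are at Frobenius distance $\|B_gg\|$. By Lemma B.4, this is $\gtrsim\sqrt{T\operatorname{Log}b}$ with probability tending to one. Any function of $(Z,B)$ is at least half this distance from one candidate. Its error therefore has the required size with probability at least $1/2-o(1)$.

Since $\log T=o(N)$, the prior puts mass $1-o(1)$ on $[1/2,2]^T$. Some value of $F$ in this cube thus satisfies the same bound conditionally. Conditioning on $F$ leaves the law of $e$ unchanged. ∎

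### B.4 Proof of Theorem 3

Write $\theta=(A,B)$ for a generic pair and $\widehat\theta$ for the realized pair. Fix $\epsilon>0$ and take $\Theta$ from D.4. Discard every member for which a quantity required to be $O_P(1)$ in C.3, D.1 or D.2 exceeds a large constant. The entropy bound persists, and $\mathbb P(\widehat\theta\in\Theta)\ge1-2\epsilon$ eventually. We work on this event. Constants are uniform over $\Theta$, and $\epsilon$ is sent to zero at the end.

Choose $\eta\to0$ so slowly that $\Theta$ still splits into $\exp\{o(n)\}$ sets of diameter at most $\eta$. Let $\Theta_0$ contain one representative of each set. A prime denotes evaluation at the representative of $\theta$.

**Step 1: Continuity of the coefficients.** Define
$$G=BF/\sqrt T,\quad V=A^\top\Lambda/\sqrt N,\quad x=B^\top G,\quad y=AV,\quad \widetilde y=AJJ^\top V .$$
In every row of the table, $R_1=R_1P_G$ and $R_2=P_VR_2$. Put $\phi=R_1G(G^\top G)^{-1}$ and $\psi=R_2^\top V(V^\top V)^{-1}$. Then
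$$L_\theta(e):=R_1BeAJ+BeAR_2=\phi x^\top eAJ+Bey\psi^\top .$$
The matrices $G,V,x,y,\widetilde y,\phi,\psi$ have $k$ columns and bounded norm. Hence $\|L_\theta(M)\|_F\lesssim\|M\|$ for every $M$.

For an $m\times k$ matrix $v$, let $\tau(v)$ be its Frobenius distance from the set of matrices with entries in $[-\eta^{-1/2},\eta^{-1/2}]$. The function $\tau$ is convex and 1-Lipschitz, and $\tau(v)^2\le\eta\sum_{j,l}v_{jl}^4$. If $|D|_\diamond\le\eta$ and $\|D\|\lesssim1$, clipping $v$ gives
$$\|Dv\|_F+\|D^\top v\|_F\lesssim\sqrt{\eta m}+\tau(v). \tag{B.3}$$
The right side is $\lesssim\sqrt{\eta m}$ when $m_4(v)\lesssim1$.

Applying (B.3) to $F$ gives $\|G-G'\|_F\lesssim\sqrt\eta$. Applying it to $BF$ in the identity $x-x'=(B-B')^\top G+B'^\top(G-G')$ gives the same bound for $x$. The same argument covers $V$, $y$ and $\widetilde y$. Finally, $\phi$ and $\psi$ are built from $G$, $V$ and fixed bounded matrices, by products and by inverses of Gram matrices whose inverses are bounded. They also change by $O(\sqrt\eta)$.

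**Step 2: Passing to a representative.** For $\theta'\in\Theta_0$, consider the three functions
$$\|x'^\top e[y'\ \widetilde y']\|_F,\qquad \tau(e^\top x'),\qquad \tau(ey').$$
They are convex in $e$, with bounded Lipschitz constants for the spectral norm. By (B.1), the first has mean $O(1)$ and the others have second moment $O(\eta n)$. By Lemma B.1, their maxima over $\Theta_0$ are $o_P(\sqrt n)$. Together with Step 1, this gives, at $\widehat\theta$,
$$\|x^\top e[y\ \widetilde y]\|_F=o_P(\sqrt n). \tag{B.4}$$

The first summands of $L_\theta(e)$ and $L_{\theta'}(e)$ differ by
$$(\phi x^\top-\phi'x'^\top)eAJ+\phi'x'^\top e(A-A')J .$$
By (B.3), this has Frobenius norm $\lesssim\sqrt\eta\|e\|+\sqrt{\eta n}+\tau(e^\top x')$. For fixed $\theta$, (B.1) and (B.3) also bound its expected squared Frobenius norm by $O(\eta n)$. The second summands are treated symmetrically. Using the triangle inequality in $L^2$ for the standard errors, we conclude that
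$$\|L_{\widehat\theta}(e)-L_{\widehat\theta'}(e)\|_F=o_P(\sqrt n),\qquad \sup_{\theta\in\Theta}\operatorname{avg}\{\sigma_{ti}(\theta)-\sigma_{ti}(\theta')\}^2=o(r^2). \tag{B.5}$$

**Step 3: Linearization.** We show that
$$\|\Delta-L_{\widehat\theta}(e)\|_F=o_P(\sqrt n). \tag{B.6}$$
The difference has bounded rank, so spectral norm bounds suffice. We have $\|E\|=O_P(\sqrt n)$. By D.2, the matrix $D_1=CJ-C_y$ is $o_P(\sqrt n)$. Lemma B.3 and (B.4) give
$$\widehat CJ-C_y=(P_GE+EP_V)J+o_P(\sqrt n).$$

Applying Lemma B.3 to $\widetilde ZJ=C_y+(D_1+EJ)$ gives $\|P_{\widehat\Gamma}-P_{\Lambda_y}\|=O_P(r)$. Thus $H_y$ is invertible with probability tending to one, and
$$\widehat\Gamma(\Lambda_y^\top\widehat\Gamma)^{-1}=P_{\widehat\Gamma}\Lambda_y(\Lambda_y^\top P_{\widehat\Gamma}\Lambda_y)^{-1}=(\Lambda_y^+)^\top+O_P(r/\sqrt N).$$
The factor error is
$$\Xi:=\widehat F_yH_y^{-1}-F_y=(\widehat CJ-C_y)\widehat\Gamma(\Lambda_y^\top\widehat\Gamma)^{-1}=O_P(\sqrt{n/N}).$$
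The columns of $AJ\Lambda_y/\sqrt N$ are columns of $\widetilde y$, so (B.4) gives $P_GEJ(\Lambda_y^+)^\top=o_P(\sqrt{n/N})$. Therefore, using (B.4) again for the second claim,
$$\Xi=EP_VJ(\Lambda_y^+)^\top+o_P(\sqrt{n/N}),\qquad P_G\Xi=o_P(\sqrt{n/N}).$$

Next, $H_y\widehat\Lambda_y^\top=(F_y+\Xi)^+\widetilde ZJ$ and $(F_y+\Xi)^+=F_y^++O_P(r/\sqrt T)$. Since $F_y^+=F_y^+P_G$, the loading error is
$$\Upsilon:=H_y\widehat\Lambda_y^\top-\Lambda_y^\top=(F_y+\Xi)^+(EJ+D_1-\Xi\Lambda_y^\top)=F_y^+EJ+o_P(\sqrt{n/T}).$$
Finally, $\widehat C_y-C_y=\Xi\Lambda_y^\top+F_y\Upsilon+\Xi\Upsilon$, and $\Xi\Upsilon=O_P(r\sqrt n)$. This proves (B.6) for all three estimands.

**Step 4: Fixed operators.** We show that, uniformly over fixed $\theta\in\Theta$,
$$\operatorname{avg}W_1\big(L_\theta(e)_{ti},\ \mathcal N(0,\sigma_{ti}^2)\big)=o(r). \tag{B.7}$$
The fourth-moment bounds give $\|x\|_{\max}\lesssim T^{-1/4}$ and $\|y\|_{\max}\lesssim N^{-1/4}$. Hence $L_\theta(e)_{ti}=\langle M_{ti},e\rangle$ with
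$$\|M_{ti}\|_{\max}\lesssim T^{-1/4}\|\phi_t\|+N^{-1/4}\|\psi_i\|.$$
The average of this bound is $\lesssim T^{-3/4}+N^{-3/4}=o(r)$. By (B.2), it remains to control the covariance $v_{ti}$ between the two summands of $L_\theta(e)_{ti}$.

Let $\Gamma_j=\mathbb Ee_se_{s+j}^\top$, so that $\sum_j\|\Gamma_j\|\lesssim1$. Take a column $p$ of $x$ and a column $q$ of $y$. The covariances between $(p^\top eAJ)_i$ and $(Beq)_t$ form the matrix
$$\sum_j(Bp^{(j)})(J^\top A^\top\Gamma_jq)^\top,\qquad p^{(j)}_u=p_{u-j},$$
where $p$ is padded with zeros. This matrix has bounded Frobenius norm. The Cauchy–Schwarz inequality then gives $\sum_{t,i}|v_{ti}|\lesssim\|\phi\|_F\|\psi\|_F\lesssim1$.

The standard deviation of $L_\theta(e)_{ti}$ differs from $\sigma_{ti}$ by at most $\sqrt{2|v_{ti}|}$. The average of this quantity is $O((NT)^{-1/2})=o(r)$, which proves (B.7).

**Step 5: Realized operators.** Take arbitrary nonrandom arrays $z_{ti}\in\mathbb R$ and $\pi_{ti}\in[0,1]$, and fix $\gamma,\delta>0$. Put $\bar\sigma_{ti}=\max(\sigma_{ti},\delta r)$ and
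$$f_{ti}(u)=\{(z_{ti}+\gamma-u)_+-(z_{ti}-u)_+\}/\gamma .$$
The map $M\mapsto\operatorname{avg}\pi_{ti}f_{ti}(L_\theta(M)_{ti}/\bar\sigma_{ti})$ is a difference of two convex functions. Each has spectral-norm Lipschitz constant $\lesssim1/(\gamma\delta\sqrt n)$. Let $\mathbb E_g$ integrate over an independent standard normal $g$. Lemma B.1 and (B.7) give
$$\max_{\theta\in\Theta_0}\Big|\operatorname{avg}\pi_{ti}\big\{f_{ti}(L_\theta(e)_{ti}/\bar\sigma_{ti})-\mathbb E_gf_{ti}(g\sigma_{ti}/\bar\sigma_{ti})\big\}\Big|=o_P(1). \tag{B.8}$$

Write $L'=L_{\widehat\theta'}(e)$, so that $\operatorname{avg}L_{ti}'^2=O_P(r^2)$. We have
$$\Big|\frac{\Delta_{ti}}{\bar\sigma_{ti}}-\frac{L'_{ti}}{\bar\sigma'_{ti}}\Big|\le\frac{|\Delta_{ti}-L'_{ti}|}{\delta r}+\frac{|L'_{ti}|\,|\sigma_{ti}-\sigma'_{ti}|}{\delta^2r^2},\qquad \Big|\frac{\sigma_{ti}}{\bar\sigma_{ti}}-\frac{\sigma'_{ti}}{\bar\sigma'_{ti}}\Big|\le\frac{|\sigma_{ti}-\sigma'_{ti}|}{\delta r}.$$
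By (B.5), (B.6) and the Cauchy–Schwarz inequality, both bounds have average $o_P(1)$. The average in (B.8) therefore remains $o_P(1)$ when evaluated at $\Delta$ and at the realized standard errors.

On cells with $\sigma_{ti}\ge\delta r$, the term in braces is then $f_{ti}(\zeta_{ti})-\mathbb E_gf_{ti}(g)$. The other cells are negligible as $\delta\downarrow0$, by D.3. The indicator $1\{u\le z_{ti}\}$ lies between $f_{ti}(u+\gamma)$ and $f_{ti}(u)$, whose Gaussian means are within $\gamma$ of $\Phi(z_{ti})$. Letting $\delta\downarrow0$, then $\gamma\downarrow0$, and then $\epsilon\downarrow0$ yields
$$\operatorname{avg}\pi_{ti}\big[1\{\zeta_{ti}\le z_{ti}\}-\Phi(z_{ti})\big]=o_P(1).$$

Taking differences extends this to $\pi_{ti}\in[-1,1]$. Constant arrays give (3.4). For (3.3), choose $z_{ti}$ within $1/n$ of attaining the supremum, and let $\pi_{ti}$ be the sign of the discrepancy there. Then take expectations and use bounded convergence.

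**Step 6: Estimated standard errors.** By D.3, the condition on $\widehat\sigma_{ti}$ implies $\operatorname{avg}\mathbb P(|\widehat\sigma_{ti}/\sigma_{ti}-1|>\gamma)\to0$ for every $\gamma>0$. Both limits therefore persist.

It remains to justify Remark 2. Step 3 and Lemma B.3 give $\|\widehat R_j-R_j\|_F=O_P(r)$. By (B.1), substituting these matrices changes the array $(\sigma_{ti})$ by $O_P(r\sqrt n)$ in Frobenius norm. Since $(\sqrt u-\sqrt v)^2\le|u-v|$, substituting $\widehat\Sigma$ changes it by a further $O_P(\|\widehat\Sigma-\Sigma\|^{1/2}\sqrt n)$. Consistency of $\widehat\sigma^2$ follows from $\|[Z]_k-F\Lambda^\top\|_F=O_P(\sqrt n)$ and $\operatorname{Var}\|e\|_F^2\lesssim\|\Sigma\|_F^2\lesssim NT$. ∎

### B.5 Proof of Theorem 4(a)

We verify D.1 and D.4 for $B$. The argument for $A$ is identical. Drop the subscript $\tau$, and restrict to an event of probability arbitrarily close to one on which the bounds of D.5 and $\|e\|\lesssim\sqrt n$ hold with fixed constants.

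We have $\|S\|_{4/3\to4/3}=\|S^\top\|_{4\to4}\lesssim1$ and $\|S\|_{\infty\to\infty}=1$. By Riesz–Thorin interpolation, both $S$ and $S^\top$ are bounded on $\ell_2$ and on $\ell_4$. With C.2, this gives D.1.

**Continuity of the softmax.** Let $S=\operatorname{softmax}(\ell+\Omega)$ and $S'=\operatorname{softmax}(\ell'+\Omega)$ both satisfy these norm bounds, and put $\lambda=\|\ell-\ell'\|_*/T$. The sum of the two Kullback–Leibler divergences between their $t$th rows equals $\sum_s(S-S')_{ts}(\ell-\ell')_{ts}$. Pinsker's inequality therefore gives
$$\sum_t\|S_{t\cdot}-S'_{t\cdot}\|_1^2\le\sum_{t,s}(S+S')_{ts}|\ell_{ts}-\ell'_{ts}|\le\|S+S'\|\,\|\ell-\ell'\|_*\lesssim T\lambda .$$
The middle step expands $\ell-\ell'$ in its singular vectors and uses $\sum(S+S')_{ts}|u_t||v_s|\le\|S+S'\|$ for unit $u,v$. Thus $\|S-S'\|_{\infty\to2}^2\lesssim T\lambda$.

The absolute column sums of $S-S'$ have average $\lesssim\lambda^{1/2}$. They are dominated by the entries of $(S+S')^\top\mathbf 1$, so their average fourth power is bounded. By Hölder's inequality, their average square is $\lesssim\lambda^{1/3}$. Hence
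$$|S-S'|_\diamond\lesssim\lambda^{1/2}+\lambda^{1/6}.$$
It therefore suffices to cover the possible scores $\ell=QK^\top$ by $\exp\{o(n)\}$ sets of nuclear-norm diameter $\eta T$, for each fixed $\eta\in(0,1)$. The scalar $\omega$ is covered by a finite grid.

**Covering the scores.** We have two covers. First, $(Q,K)$ lies in a ball of radius $O(\sqrt T)$ in dimension $2Td$, and $\|M_1M_2^\top\|_*\le\|M_1\|_F\|M_2\|_F$. The volume bound gives a cover of log-cardinality $O(Td\operatorname{Log}(1/\eta))$. This is $o(n)$ when $dT/N\to0$.

Second, $P_F^\perp Q=P_F^\perp eW^q$ has Frobenius norm $\lesssim\rho_\tau\sqrt n$, however $W^q$ is chosen. The same holds for $K$. Therefore
$$\|QK^\top-P_FQK^\top P_F\|_*\lesssim\rho_\tau\sqrt{nT},$$
which is $o(T)$ when $\rho_\tau^2n/T\to0$. The matrix $P_FQK^\top P_F$ lies in a nonrandom $k^2$-dimensional space and has nuclear norm $O(T)$. This gives a cover of log-cardinality $O(\operatorname{Log}(1/\eta))$.

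For each $(N,T)$, use the cover that corresponds to the smaller entry of the minimum in (3.5). This proves D.4, and Theorem 3 applies. ∎

### B.6 Proofs of Proposition 1, Theorem 4(b) and Remark 4

**Proposition 1.** We represent $A=I$ by zero cross-sectional weights, $\Omega_z=0$ and $\omega_z=0$. Until the last paragraph of this proof, $w$ is any unit vector orthogonal to $\Lambda$. The vectors $g=ew$ and $\xi=e\Lambda/\sqrt N$ are independent and standard normal. The queries are $q_t=F_t+\xi_t/\sqrt N$, and the keys are $\rho g_s$.

*The attention matrix.* By Jensen's inequality, $TS_{ts}\le\exp\{\rho q_t(g_s-\bar g)\}$. Hence $\mathbb E(TS_{ts})^4\le\mathbb E\exp(8\rho^2q_t^2)\lesssim1$ for large $N$. Hölder's inequality gives
$$\|S^\top\|_{4\to4}^4\le T^2\sum_{t,s}S_{ts}^4=O_P(1).$$
So D.5 holds, and D.1 follows as in Appendix B.5.

Put $S^0_{ts}=T^{-1}\exp(\rho F_tg_s-\rho^2/2)$. Given $q_t$, the average $T^{-1}\sum_s\exp(\rho q_tg_s)$ has mean $\exp(\rho^2q_t^2/2)$ and variance at most $\exp(2\rho^2q_t^2)/T$. Thus $T(S_{ts}-S^0_{ts})\to0$ in probability, uniformly in $(t,s)$. The bounded fourth moments then give $\mathbb E\|S-S^0\|_F^2\to0$.

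Each of $S^0F$ and $S^0\xi$ takes at most two values, both $o_P(1)$. Also
$$(S^{0\top}F)_s=\exp(-\rho^2/2)\{\sinh(\rho g_s)+\bar F\cosh(\rho g_s)\}.$$
With $U=BF/\|BF\|$, it follows that, in Euclidean norm,
$$BF=F/2+o_P(\sqrt T),\qquad B\xi=\xi/2+o_P(\sqrt T),\qquad B^\top U=x^0+o_P(1),$$
where $x^0_s=\{F_s+\exp(-\rho^2/2)\sinh(\rho g_s)\}/(2\sqrt T)$. In particular C.3 holds, while C.1, C.2 and D.2 are immediate. The law of large numbers gives
$$g^\top x^0/\sqrt T\xrightarrow{p}\rho/2,\qquad \|x^0\|^2\xrightarrow{p}v:=\{1+\sinh(\rho^2)\}/4 .$$

*The estimator.* The bound $\Xi=O_P(\sqrt{n/N})$ in Step 3 needs only Lemma B.3, and not D.4. So $\widehat F_y\ne0$ with probability tending to one. It then spans the column space of $\widehat C$, and $\widehat C_y=\widehat CJ$. Also $R_2=P_\Lambda J$. We may therefore work with all $N$ columns and restrict to the target block at the end.

Lemma B.3 gives
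$$\widehat C-C=UU^\top Be+(I-UU^\top)B\xi\Lambda^\top/\sqrt N+O_P(r\sqrt n),$$
where $U^\top B\xi=F^\top\xi/(2\sqrt T)+o_P(\sqrt T)=o_P(\sqrt T)$. Moreover, $\sigma_{ti}^2=U_t^2\|B^\top U\|^2+\|B_{t\cdot}\|^2/N$ and $\|S\|_F=O_P(1)$. Define
$$L^0_{ti}=\frac{F_t\,x^{0\top}e_{\cdot i}}{\sqrt T}+\frac{\Lambda_i\xi_t}{2\sqrt N},\qquad \sigma_0^2=\frac vT+\frac1{4N}.$$
The preceding approximations yield
$$\|\widehat C-C-L^0\|_F=o_P(\sqrt n),\qquad \operatorname{avg}(\sigma_{ti}-\sigma_0)^2=o_P(r^2). \tag{B.9}$$
Since $\sigma_0$ is of order $r$, D.3 holds.

Given $g$, the variable $L^0_{ti}$ is normal. Its mean and variance are
$$F_tw_i\frac{g^\top x^0}{\sqrt T}\qquad\text{and}\qquad\frac{(1-w_i^2)\|x^0\|^2}{T}+\frac1{4N}+\frac{F_tx_t^0}{N\sqrt T}. \tag{B.10}$$

For the vector $w$ of the proposition, the mean is $\sigma_0\{\mu\operatorname{sgn}(F_tw_i)+o_P(1)\}$ and the variance is $\sigma_0^2\{1+o_P(1)\}$, uniformly over cells. Together with (B.9) and $N_y\gtrsim N$, this proves the proposition. ∎

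**Theorem 4(b).** Let $d$ be bounded. Since $n/T\ge1$, (3.5) implies (1.1). Conversely, if $\rho_\tau\le T/N$, then $\rho_\tau^2n/T\le\rho_\tau^2+\rho_\tau$. Otherwise $dT/N=d\min(\rho_\tau,T/N)$. The same holds for $\rho_z$, so (1.1) implies (3.5).

Suppose that the first term of (1.1) does not vanish. Along a subsequence, $\rho_\tau\ge\rho$ and $T/N\ge\rho$ for a fixed $\rho>0$. The weights of Proposition 1, padded with zero columns, are then admissible for large $N$. The shift $\mu$ is bounded away from zero, so (3.3) fails. If the second term does not vanish, transpose the example. This is legitimate because $\widehat C$ and its full-panel standard errors are equivariant under transposition. ∎

**Remark 4.** The first cover in Appendix B.5 shows that the operators of Proposition 1 satisfy D.4 with $O(n)$ in place of $o(n)$. Use that example when $T\ge N$ and its transpose otherwise. In both cases the shift is bounded away from zero.

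For the exceptional cells, let $N=T$. Let $w\perp\Lambda$ have two nonzero entries of modulus $2^{-1/2}$, one of them at a target unit $i$. By (B.9) and (B.10), and because $\sigma_{ti}$ does not depend on $i$,
$$\frac1T\sum_t\big(\Delta_{ti}-\rho F_tw_i/2\big)^2=o_P(1),\qquad \frac1T\sum_t\sigma_{ti}^2=O_P(r^2).$$
Hence $T^{-1}\sum_t\mathbb P(|\zeta_{ti}|\le z)\to0$ for all fixed $\rho,z>0$. A diagonal argument gives the same limit for a sequence $\rho\to0$ that decreases slowly enough. The constants in the assumptions verified above are uniform over $\rho\le1$, so this sequence satisfies every hypothesis of Theorem 4(a). ∎
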